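# Tight Lower Bounds for Monitored Accelerated Proximal Gradient Methods with Exact and Inexact Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated proximal gradient methods often carry a monitor, which keeps the extrapolated step only when it does at least as well as a plain step. Under the Kurdyka–Łojasiewicz (KL) property with desingularizing function proportional to $t^\theta$, $\theta<1/2$, Gu, Wang, Huo and Huang proved the rate $O(k^{-1/(1-2\theta)})$ for such a method with relative proximal errors. However, this is only the rate of the unaccelerated method. We determine how far it can be improved. We first show that, on convex problems with exact steps, the worst-case exponent is exactly $\max\{2,\frac1{1-2\theta}\}$. The lower bound also holds for monotone FISTA, and for momentum schedules that are known to reach the exponent $\frac2{1-2\theta}$ without a monitor. Thus the monitor can halve the exponent. We then show that any positive relative tolerance lowers the exponent to $\frac1{1-2\theta}$ on convex problems, and that convergence of the iterates is then guaranteed exactly when $\theta>1/3$. Finally, we show that on non-convex problems the exponent $\frac1{1-2\theta}$ is attained with no errors at all. All examples are smooth and have dimension at most three.

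## 1 Introduction

Regularized learning problems are commonly written as
$$\min_{x\in\mathbb R^d} f(x)=g(x)+h(x),\tag{1}$$
with a smooth loss $g$ and a possibly non-smooth regularizer $h$. A proximal gradient method needs the proximal operator of $h$ at every iteration. When this operator is expensive, one settles for a point of
$$\mathrm{Prox}^{\varepsilon}_{\gamma h}(y)=\Big\{z:\ \tfrac1{2\gamma}\|z-y\|^2+h(z)\le\varepsilon+\min_x\big(\tfrac1{2\gamma}\|x-y\|^2+h(x)\big)\Big\}.$$

Momentum can increase the objective. Li and Lin (2015) therefore compare each extrapolated step with a plain one and keep the better of the two. Gu et al. (2018) extended this method to inexact proximal steps under the name AIPG. With a tolerance proportional to the squared length of the plain step, they obtained the rate $O(k^{-1/(1-2\theta)})$. For convex problems and rapidly decaying errors they also obtained $O(k^{-2})$.

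There is good reason to expect more. The first bound uses only the plain step, and the second ignores the KL property. Moreover, unmonitored FISTA with enough damping has the rate $O(k^{-2/(1-2\theta)})$ on convex KL problems (Aujol et al. 2024), and the monitor only ever replaces a point by a better one.

We prove that none of the exponents for AIPG can be raised. Table 1 gives the resulting picture.

**Table 1.** Exponents $e$ in the bound $f(x_k)-f^*=O(k^{-e})$, for $0<\theta<1/2$. (C: convex; NC: non-convex.)

| Algorithm | Proximal step | $f$ | Exponent | Upper bound | Matching lower bound |
|---|---|---|---|---|---|
| FISTA, large damping | Exact | C | $2/(1-2\theta)$ | Aujol et al. (2024) | not studied here |
| AIPG | Exact | C | $\max\{2,1/(1-2\theta)\}$ | Li and Lin (2015) | Theorems 1, 2 |
| AIPG | Relative error | C | $1/(1-2\theta)$ | Gu et al. (2018); Theorem 4 | Theorem 3 |
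| AIPG | Exact or relative error | NC | $1/(1-2\theta)$ | Li and Lin (2015); Gu et al. (2018) | Theorem 5 |

The exact convex case is the hardest, and it rests on an approximate conservation law. Near a radially symmetric minimum, the damping in Nesterov's scheme reduces a certain angular momentum only at accepted steps. If the method passes close to the minimizer at high speed, the monitor rejects almost every later step. The angular momentum then persists and keeps the iterates away from the minimizer.

**Contributions.**

1. We find the exact worst-case exponent of the monitored method on convex KL problems. The lower bound holds at every large horizon for one explicit function, and along a single run for another.
2. We show that arbitrarily small relative errors remove acceleration on convex problems. We locate the critical decay order $1/k$ of the relative tolerance, and the critical value $\theta=1/3$ for convergence of the iterates.
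3. We show that the non-convex sublinear rate, and the order of the linear rate at $\theta=1/2$, are attained with exact steps in one dimension.

## 2 Related Works

Beck and Teboulle (2009a; 2009b) introduced FISTA and its monotone version MFISTA. Schmidt et al. (2011) analyzed inexact proximal steps for convex problems. Further upper bounds for monotone methods are due to Bauschke et al. (2018) and, under strong convexity, to Wang and Peypouquet (2025). We know of no earlier lower bound for these methods under Hölderian growth.

For unmonitored dynamics, Ryu (2026) constructed a planar convex potential on which the Nesterov flow has infinite length and nearly attains the rate $t^{-2}$. This is the closest antecedent of our planar examples, and we do not claim the idea of tracking angular momentum in a radial potential. Our contribution is its interaction with the monitor. Yang et al. (2026) rule out a universal improvement of the $o(k^{-2})$ rate of the Chambolle–Dossal scheme on general convex functions. Our examples have a fixed growth order, under which that scheme, suitably damped, is polynomially faster.

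Vasin and Gasnikov (2026) show that a fixed relative gradient error excludes a uniform $O(N^{-2})$ bound for a broad class of methods, in dimension growing with $N$. Theorem 3 concerns only AIPG and FISTA, but it gives a complete loss of acceleration on one function, in dimension three, with vanishing relative errors.

Methods that discard their momentum after a rejection, such as restart schemes and the method of Yao et al. (2017), are not covered here.

## 3 Preliminaries

**Smoothness and stepsize:** Replacing $f$ by $\gamma f$, we take $\gamma=1$. The usual condition $\gamma<1/L$ then reads as follows.

**Assumption 1.** $\nabla g$ is $L$-Lipschitz with $L<1$, and $h$ is proper, closed and convex.

We put $c_0=(1-L)/2$. We call (1) a *smooth problem* if $h=0$.

**Growth and the KL property:** Throughout,
$$p=\frac1\theta,\qquad q=\max\Big\{2,\frac1{1-2\theta}\Big\}=\max\Big\{2,\frac p{p-2}\Big\},\qquad\Delta_k=f(x_k)-\min f .$$

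**Definition 1.** Problem (1) belongs to $\mathcal C_\theta$ if $g$ is convex, $f$ is coercive, and on each bounded set $f(x)-\min f\ge c\operatorname{dist}(x,\arg\min f)^p$ for some $c>0$.

For a smooth problem in $\mathcal C_\theta$, convexity gives
$$g-\min g\le\|\nabla g\|\,\big((g-\min g)/c\big)^\theta .$$
This is the KL inequality with $\varphi(t)=\frac C\theta t^\theta$; see Bolte et al. (2017) for the general equivalence. When $h=0$, the $\varepsilon$-subdifferential of $h$ is $\{0\}$. The $\varepsilon$-KL property assumed by Gu et al. is then the ordinary KL property, so our examples satisfy their hypothesis.

**Momentum schedule:**

**Assumption 2.** $t_0=0$, $t_1=1$, the sequence $(t_k)$ is strictly increasing, $t_{k+1}^2-t_{k+1}\le t_k^2$, and $t_k\ge\tau k$ for some $\tau>0$.

It follows that $t_{k+1}\le t_k+1$ and $t_k\le k$. The assumption covers Nesterov's schedule, which Gu et al. use. It also covers the schedules $t_k=(k+a-1)/a$, $a\ge2$, of Chambolle and Dossal (2015). A schedule is fixed from now on, and our examples may depend on it.

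## 4 Monitored Proximal Gradient Algorithms

We write AIPG with an auxiliary point $u_k$.

> **Algorithm 1 (AIPG).** Choose $x_1\in\operatorname{dom}h$ and put $u_1=x_1$. For $k=1,2,\dots$:
>
> 1. $y_k=(1-1/t_k)x_k+u_k/t_k$.
> 2. $v_{k+1}\in\mathrm{Prox}^{\varepsilon_k}_h(x_k-\nabla g(x_k))$.
> 3. $z_{k+1}\in\mathrm{Prox}^{\varepsilon_k}_h(y_k-\nabla g(y_k))$.
> 4. $u_{k+1}=x_k+t_k(z_{k+1}-x_k)$.
> 5. If $f(z_{k+1})\le f(v_{k+1})$, *accept*: $x_{k+1}=z_{k+1}$. Otherwise *reject*: $x_{k+1}=v_{k+1}$.

Note that $u_{k+1}=u_k+t_k(z_{k+1}-y_k)$. Eliminating $u_k$ gives the form used by Gu et al.:
$$y_{k+1}=x_{k+1}+\frac{t_k}{t_{k+1}}(z_{k+1}-x_{k+1})+\frac{t_k-1}{t_{k+1}}(x_{k+1}-x_k).\tag{2}$$

A run has *relative tolerance* $\alpha_k$ if $\varepsilon_k=\alpha_k\|v_{k+1}-x_k\|^2$. It is *exact* if $\alpha_k=0$. Theorem 3 of Gu et al. treats a constant tolerance $\alpha_k=\alpha<c_0$. It gives the rate $O(k^{-1/(1-2\theta)})$ for $\theta<1/2$. For $\theta=1/2$ it gives the linear factor $d_1C^2/(1+d_1C^2)$, where $d_1$ depends only on $L$ and $\alpha$.

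We also consider two variants.

- **nmAIPG** (Gu et al. 2018) accepts without computing $v_{k+1}$ whenever $f(z_{k+1})\le f(x_k)-\frac\delta2\|z_{k+1}-y_k\|^2$, where $\delta>0$ is fixed.
- **MFISTA** uses $v_{k+1}=x_k$.

We call these three algorithms the *monitored methods*. In an exact run of any of them, $f(x_k)$ is nonincreasing and $x_{k+1}$ is a best computed candidate. A step is accepted if $f(z_{k+1})<f(v_{k+1})$, and rejected if $f(z_{k+1})>f(x_k)$. FISTA is the method that accepts every step.

## 5 Convergence Analysis

We treat exact steps on convex problems first (Theorems 1 and 2), then inexact steps (Theorems 3 and 4), and then the non-convex and linear regimes (Theorem 5). All proofs are in the Appendix.

### 5.1 Exact Steps on Convex Problems

**Theorem 1.** *Let $0<\theta<1/2$. There are a smooth problem in $\mathcal C_\theta$ on $\mathbb R^2$, a bounded set $X$ and a constant $c>0$ with the following property. For every large $N$ there is a starting point in $X$ from which each exact monitored method has*
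$$\Delta_N\ge cN^{-q}.$$

The function is given in (8), and it is semialgebraic when $\theta$ is rational. The starting point depends on $N$, so Theorem 1 leaves room for a better asymptotic rate along each individual run. The next theorem excludes this.

**Theorem 2.** *Let $0<\theta<1/2$. Fix an exact monitored method and any positive sequence $\omega_k\to0$. There are a smooth problem in $\mathcal C_\theta$ on $\mathbb R^2$ and a starting point such that*
$$\Delta_k\ge\omega_kk^{-q}\quad\text{for infinitely many }k.$$

**Remark 1.** Exact AIPG satisfies $\Delta_k=O(k^{-q})$ on $\mathcal C_\theta$ (Li and Lin 2015; see also Theorem 4). Hence $q$ is its exact worst-case exponent.

**Remark 2.** Aujol et al. (2024, Theorem 1) consider coercive convex composite problems with local growth of order $p>2$. They prove that FISTA with stepsize $1/L$ and momentum $n/(n+b)$, $b>5+8/(p-2)$, has the rate $O(n^{-2p/(p-2)})$. Since $1$ is a valid Lipschitz constant here, this covers $t_k=(k+a-1)/a$ with $a>4/(1-2\theta)$. For these schedules, on the functions of Theorems 1 and 2, removing the monitor gives $O(k^{-2/(1-2\theta)})$. Under quartic growth, for example, the monitor degrades $k^{-4}$ to $k^{-2}$.

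### 5.2 Inexact Steps on Convex Problems

**Theorem 3.** *Let $0<\theta<1/2$ and $\alpha>0$.*

1. *There are a smooth problem in $\mathcal C_\theta$ on $\mathbb R^3$ and a run of AIPG with tolerance $\alpha_k=\min\{\alpha,C/k\}$, for some $C$, such that every step is accepted and*
$$\Delta_k\sim\Delta_k^{\rm GD}\sim c\,k^{-1/(1-2\theta)},\qquad c>0.$$
*Here $\Delta^{\rm GD}_k$ is the gap of exact gradient descent from the same starting point.*
2. *If $\theta\le1/3$, there are such a problem and a run with tolerance $\alpha$ that has the same asymptotics and whose iterates are bounded but do not converge.*

The next theorem shows that the order $1/k$ and the value $1/3$ are both critical.

**Theorem 4.** *Let (1) belong to $\mathcal C_\theta$ with $0<\theta<1/2$, and run AIPG with $\alpha_k\le\alpha<c_0$.*

1. *We have $\Delta_k=O(k^{-1/(1-2\theta)})$.*
2. *If $\alpha_k=O(k^{-1-\eta})$ for some $\eta>0$, or if $\theta>1/3$, then $\Delta_k=O(k^{-q})$ and $(x_k)$ converges.*

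**Remark 3.** Part 1 is the rate of Gu et al., with ordinary growth in place of the $\varepsilon$-KL property. Under their tolerance rule, the exact and inexact methods have the same worst-case exponent on $\mathcal C_\theta$ if and only if $\theta\ge1/4$. For smaller $\theta$, the exponent drops from $2$ to $1/(1-2\theta)$ as soon as $\alpha>0$.

### 5.3 Non-convex Problems and Linear Rates

**Theorem 5.** *In each case below there are a coercive smooth problem on $\mathbb R$ and an open interval of starting points from which exact AIPG and exact nmAIPG reject every step $k\ge4$.*

1. *For any $0<\theta<1/2$: the function $g$ is non-convex, has the KL property with exponent $\theta$, and $\Delta_k\sim c\,k^{-1/(1-2\theta)}$ with $c>0$.*
2. *For any small $A>0$: the function $g$ is convex, equals $Ax^2/2$ on $[-1,1]$, and $\Delta_{k+1}=(1-A)^2\Delta_k>0$ for $k\ge4$.*

**Remark 4.** In part 2 the KL constant is $C=(2A)^{-1/2}$, and $L$ stays bounded away from $1$ as $A\to0$. So the factor $1-\Theta(C^{-2})$ of Gu et al. cannot be improved to an accelerated factor $1-\Theta(C^{-1})$.

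## 6 Conclusion

The known exponents of AIPG cannot be improved. On convex KL problems with exact steps, its worst-case rate is the better of the general accelerated rate and the unaccelerated KL rate. This can be much slower than the same scheme without a monitor. With relative errors, or without convexity, only the unaccelerated rate remains. A faster guarantee on these classes requires a change to the algorithm.

## Appendix

For a smooth problem we write $T=I-\nabla g$. This map is injective because $L<1$, and $g(Ty)\le g(y)$. It is nonexpansive when $g$ is convex.

For $A>0$ put
$$\psi(s)=A\int_0^s\min\{\sigma,1\}^{p-1}d\sigma .$$
The function $\psi(\|x\|)$ is convex, and its gradient is $A(p-1)$-Lipschitz.

We use one elementary fact about recursions. Suppose $r_k>0$, $\nu_k=Ar_k^{p-2}\to0$ with $p>2$, and $r_{k+1}=(1-\nu_k+O(\nu_k^2))r_k$. Then $1/\nu_{k+1}-1/\nu_k\to p-2$, and so
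$$\nu_k\sim\frac1{(p-2)k},\qquad\psi(r_k)\sim\frac Ap\big(A(p-2)k\big)^{-p/(p-2)}.\tag{3}$$

### A.1 The energy inequality

The following estimate is standard (Beck and Teboulle 2009b; Schmidt et al. 2011; Gu et al. 2018).

**Lemma 1.** *Let $g$ be convex and let $x^*$ minimize $f$. For a monitored method put*
$$E_k=t_{k-1}^2\Delta_k+\tfrac12\|u_k-x^*\|^2,\qquad e_k=t_k\sqrt{\varepsilon_k}.$$
*Then*
$$E_{k+1}+c_0t_k^2\|z_{k+1}-y_k\|^2\le E_k+2e_k\sqrt{E_{k+1}}+e_k^2 .$$
*In particular $\sqrt{E_{k+1}}\le\sqrt{E_k}+3e_k$.*

*Proof.* Write $y=y_k$ and $z=z_{k+1}$, and let
$$Q_y(x)=g(y)+\langle\nabla g(y),x-y\rangle+\tfrac12\|x-y\|^2+h(x).$$
Smoothness and convexity give
$$f(x)+c_0\|x-y\|^2\le Q_y(x)\le f(x)+\tfrac12\|x-y\|^2.\tag{4}$$
The function $Q_y$ is $1$-strongly convex, so $z$ lies within $\sqrt{2\varepsilon_k}$ of its minimizer. Hence
$$Q_y(x)\ge Q_y(z)-\varepsilon_k+\tfrac12\|x-z\|^2-\sqrt{2\varepsilon_k}\,\|x-z\| .$$
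Take $x=(1-1/t_k)x_k+x^*/t_k$, for which $t_k(x-y)=x^*-u_k$ and $t_k(x-z)=x^*-u_{k+1}$. Multiply by $t_k^2$. Then use (4), convexity of $f$, $t_k^2-t_k\le t_{k-1}^2$ and $f(x_{k+1})\le f(z)$. This proves the first claim. It implies $(\sqrt{E_{k+1}}-e_k)^2\le E_k+2e_k^2$, which gives the second. ∎

### A.2 Angular momentum

Fix $A,R>0$. A convex smooth problem on $\mathbb R^2$ is *$r$-radial about $o$* if, on the closed disc of radius $R$ about $o$, the function $g$ is a strictly increasing function of $\|y-o\|$ and
$$\|\nabla g(y)\|\le A\max\{r,\|y-o\|\}^{p-1}.$$
By convexity, $o$ is the unique minimizer, and the sublevel set through any point of this disc is a disc about $o$.

Take $o=0$ and consider an exact step with $x_k,y_k$ in the disc. Then $z_{k+1}=(1-\mu_k)y_k$ and $v_{k+1}=(1-\nu_k)x_k$ with $\mu_k,\nu_k\in[0,1)$; for MFISTA, $\nu_k=0$. Therefore
$$u_{k+1}=u_k-t_k\mu_ky_k=(1-\mu_k)u_k-\mu_k(t_k-1)x_k.\tag{5}$$
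Let $M_k=|x_k\wedge u_k|$, where $\wedge$ is the determinant. By (5), $|x_k\wedge u_{k+1}|=(1-\mu_k)M_k$. Since $z_{k+1}=(1-1/t_k)x_k+u_{k+1}/t_k$,
$$M_{k+1}=(1-\mu_k)M_k\cdot\begin{cases}1-1/t_k&\text{if step $k$ is accepted},\\1-\nu_k&\text{if it is rejected.}\end{cases}\tag{6}$$

**Lemma 2.** *Let $p>2$. There is $S_0>0$, depending only on $p$ and $A$, with the following property. Consider an exact monitored run on a problem that is $r$-radial about $0$, with $r>0$. Let $K\le N$, $t_K\ge2$, $U=\|u_K\|>0$ and $s_k=r+2U/t_k$. Suppose that $\|x_K\|\le r$, $M_K\ge rU/2$, $s_K\le R$, and*
$$S:=\frac rU+\frac{N^2r^p}{U^2}+\sum_{k=K}^Ns_k^{p-2}\le S_0 .$$
*Then $\|x_N\|\ge r/8$.*

*Proof.* Implied constants depend only on $p$ and $A$, and $S_0$ is taken small.

Monotonicity gives $\|x_k\|\le r$ for $k\ge K$. Also $E_K\le AN^2r^p+U^2/2\le2U^2$. By Lemma 1, $\|u_k\|\le2U$, and hence $\|y_k\|\le s_k\le R$.

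We prove by induction that $M_n\ge rU/4$ for $K\le n\le N$. Assume this for all $k$ with $K\le k<n$. For such $k$ we have $\|x_k\|\ge M_k/(2U)\ge r/8$. Since $|y_k\wedge u_k|=(1-1/t_k)M_k$, we also have $\|y_k\|\ge r/16$. The gradient bound gives $\mu_k,\nu_k\le16As_k^{p-2}$, so
$$\sum_{k=K}^{n-1}(\mu_k+\nu_k)=O(S).$$
In particular $\mu_k\le1/2$, and $\|u_{k+1}\|\ge(1-\mu_k)M_k/r\ge U/8$.

To count the accepted steps we use the identity
$$\langle x_{k+1},u_{k+1}\rangle-\langle x_k,u_k\rangle=\langle x_{k+1}-x_k,u_{k+1}\rangle-t_k\mu_k\langle x_k,y_k\rangle.\tag{7}$$
At an accepted step, $x_{k+1}-x_k=(u_{k+1}-x_k)/t_k$. As $r\le U/16$, the first term on the right is then at least $U^2/(128t_k)$. At a rejected step it is at least $-2\nu_krU$. The last term has absolute value at most
$$At_krs_k^{p-1}\le2^{p-1}A\big(Nr^p+2rUs_k^{p-2}\big).$$
Summed over $K\le k<n$, the left side of (7) is at most $4rU$. Dividing by $U^2$, we obtain
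$$\sum_{\substack{K\le k<n\\k\text{ accepted}}}\frac1{t_k}=O(S).$$
By (6), $M_n\ge(1-O(S))M_K\ge rU/4$. This closes the induction, and $\|x_N\|\ge M_N/(2U)\ge r/8$. ∎

### A.3 Hits and near misses

**Lemma 3.** *Suppose an exact monitored run on a problem that is $0$-radial about $o$ has $y_j=o\ne x_j$. Then $g(z_{j+1})<g(v_{j+1})$, and $g(z_{k+1})>g(x_k)$ for all $k>j$. For $k>j$, the vector $u_k-o$ is nonzero and has nonincreasing norm. Its direction is eventually constant.*

*Proof.* Take $o=0$. We have $z_{j+1}=0$, and $v_{j+1}\neq0$ because $T$ is injective. So $x_{j+1}=0$. Since $y_1=x_1$, we have $j>1$, and $u_{j+1}=(1-t_j)x_j\ne0$.

Suppose $x_k=0\ne u_k$. Then $z_{k+1}=T(u_k/t_k)\ne0$, so the step is rejected and $x_{k+1}=0$. The vector $u_{k+1}=t_kT(u_k/t_k)$ is nonzero and no longer than $u_k$. Finally $y_k\to0$, so (5) eventually applies and preserves the direction. ∎

We call this event a *hit*, and the eventual direction its *final direction*.

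**Lemma 4.** *Let $p>2$. For small $r\ge0$, let $g_r$ be $r$-radial about $o_r$ with common constants $A,R$, and consider an exact run of one monitored method on each $g_r$. Assume the following.*

- *As $r\to0$, $g_r\to g_0$ and $\nabla g_r\to\nabla g_0$ locally uniformly, and $o_r\to o_0$.*
- *The run with $r=0$ has a hit at step $j$, and $x_j^r\to x_j^0$.*
- *$y_j^r=o_r+re$, where $e$ is a unit vector orthogonal to the final direction of the hit.*

*Then there is $c>0$ such that, for all small $r>0$,*
$$\|x^r_N-o_r\|\ge r/8\qquad\text{at }N=\lfloor cr^{-p/q}\rfloor .$$

*Proof.* Translate each $o_r$ to $0$, and put $U_0=\|u^0_{j+1}\|$. We choose $K$ large, then $c$ small, and then let $r\to0$. Since $p/q=\min\{p/2,p-2\}$, we have $Nr^{p-2}\le c$ and $N^2r^p\le c^2$.

The inequalities in Lemma 3 are strict. So for small $r$, step $j$ is accepted and steps $j+1,\dots,K-1$ are rejected. Consequently
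$$x_K=(1-O(r^{p-2}))\,re,\qquad\|x_K\|\le r,\qquad u_K\to\bar u,$$
where $\bar u\perp e$ and $0<\|\bar u\|\le U_0$. By Lemma 1, $\|u_k\|\le2U_0$ for all $k\ge K$.

*Case $p>3$.* We apply Lemma 2 at $K$. Here $r/U\to0$, $N^2r^p/U^2\le c^2/U^2$, and
$$\sum_{k=K}^Ns_k^{p-2}\le2^{p-2}\Big(c+\sum_{k\ge K}\Big(\frac{4U_0}{\tau k}\Big)^{p-2}\Big).$$
The series converges, so our order of choices gives $S\le S_0$. The other hypotheses hold for large $K$ and small $r$.

*Case $2<p\le3$.* Put $W_k=\|u_k\|/t_k$. Let $K'$ be the first $k\in[K,N]$ with $W_k\le8r$, or $K'=N$ if there is none. For $K\le k<K'$, and $K$ large,
$$7r\le\|y_k\|\le2W_k\le R,\qquad\mu_k\le2AW_k^{p-2}\le\tfrac14 .$$
Thus $\|z_{k+1}\|>r$, and the step is rejected. It follows that $\|x_{K'}-x_K\|\le NAr^{p-1}\le Acr$.

The last term of (5) has norm at most
$$\mu_k\,\frac r{W_k}\,\|u_k\|\le2Ar^{p-2}\|u_k\| ,$$
where we used $p\le3$ and $W_k\ge r$. So $u_k$ turns through a total angle $O(c)$ before time $K'$. For small $c$ this gives $\|x_{K'}\|\ge r/2$ and $M_{K'}\ge r\|u_{K'}\|/2$. If $K'=N$, we are done.

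Otherwise put $U=\|u_{K'}\|$. For $K\le k<K'$, (5) gives $\|u_{k+1}\|\ge(1-2\mu_k)\|u_k\|$. Therefore
$$\|u_{k+1}\|^{2-p}\le(1+4\mu_k)\|u_k\|^{2-p}\le\|u_k\|^{2-p}+8At_k^{2-p}.$$
Summing gives $U^{2-p}=O(N^{3-p}\log N)$, so $U\ge r^{3-p+o(1)}$. Hence $r/U$ and $N^2r^p/U^2$ are both at most $r^{p-2-o(1)}$, which tends to zero. For $k\ge K'$ we have $r+2U/t_k\le17r$, so the sum in $S$ is at most $17c$. Lemma 2 now applies at $K'$. ∎

### A.4 Proof of Theorem 1

Let $\beta=(t_2-1)/t_3>0$, and fix $\lambda$ with $1/(1+\beta)<\lambda<1$. For $x=(x^{(1)},x^{(2)})$ put
$$g(x)=\psi(\|x\|)+\frac\lambda2\big(x^{(1)}-1\big)_+^2.\tag{8}$$
For small $A>0$ we may take $L=\lambda+A(p-1)<1$. The problem lies in $\mathcal C_\theta$. It is $r$-radial about $0$, with $R=1$, for every $r\ge0$.

In all three methods,
$$x_2=Tx_1,\qquad x_3=Tx_2,\qquad y_3=x_3+\beta(x_3-x_2).$$
For $A=0$ and $x_1=(1+s,\xi)$ with $s>0$, these formulas give
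$$y_3=\big(1-(1-\lambda)((1+\beta)\lambda-1)s,\ \xi\big).$$
This is an invertible affine function of $x_1$, and it vanishes at a point with $s>0$ and $\xi=0$. Near that point, $y_3$ depends smoothly on $(A,x_1)$, because $x_1$ and $x_2$ lie in the half-plane $x^{(1)}>1$.

By the implicit function theorem, for small $A>0$ the map $x_1\mapsto y_3$ is a local diffeomorphism near a zero $\bar x$. By symmetry, $\bar x$ lies on the first axis. The run from $\bar x$ stays on that axis and has a hit at step $3$.

For small $r$, choose $x_1$ near $\bar x$ with $y_3=(0,r)$. Lemma 4 applies with $g_r=g$. Given a large $N$, take $r=(c/N)^{q/p}$. Then
$$\Delta_N\ge\frac Ap\Big(\frac r8\Big)^p=\frac{Ac^q}{p\,8^p}\,N^{-q}.\qquad∎$$

### A.5 Proof of Theorem 2

We create infinitely many near misses by repeatedly changing the function near its minimizer. To keep it smooth, we work with Moreau envelopes.

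For a convex $F:\mathbb R^2\to\mathbb R$ let
$$g_F(y)=\min_x\Big\{F(x)+\tfrac14\|x-y\|^2\Big\},$$
and let $\pi(y)$ be the minimizing point. Then $g_F$ is convex, has $L=1/2$, and has the same minimizers and minimum as $F$. Moreover $\nabla g_F(y)=(y-\pi(y))/2\in\partial F(\pi(y))$. If $F\ge a+\|\cdot-o\|^p$, then
$$g_F(y)\ge a+\min\big\{(\|y-o\|/2)^p,\ \|y-o\|^2/16\big\}.\tag{9}$$

Fix the starting point $x_1$. The *queries before step $N$* are $x_1$ and the points $y_k,z_{k+1},v_{k+1}$ computed for $k<N$. Each such query $w$ satisfies
$$g_F(w)\ge g_F(x_N).\tag{10}$$
We call the points $\pi(w)$ the *anchors* before step $N$.

Suppose a convex function $G\ge F$ agrees with $F$ at these anchors. Then $g_G$ and $g_F$ have the same values and gradients at the queries. Hence the two runs coincide before step $N$ and have the same anchors.

A *stage* is a tuple $(F,o,a,c,N)$ with $1<c\le2$ such that:

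- $F$ is convex and $F\ge a+c\|\cdot-o\|^p$;
- $F=a+\sigma\|\cdot-o\|$ near $o$, for some $\sigma>0$;
- no anchor before step $N$ equals $o$.

**Lemma 5.** *Given a stage, $c'\in(1,c)$ and $\zeta>0$, there is a stage $(F^+,o^+,a^+,c',N^+)$ with the following properties.*

1. *$F^+\ge F$, with equality at the old anchors and outside the disc $B(o,\zeta)$.*
2. *$\|o^+-o\|\le\zeta$, $a\le a^+\le a+\zeta$ and $N^+>N$.*
3. *The run on $g_{F^+}$ has $\Delta_{N^+}\ge2\omega_{N^+}(N^+)^{-q}$.*

*Proof.* Normalize $o=0$ and $a=0$. By convexity, $F\ge\sigma\|\cdot\|$, and all subgradients of $F$ away from $0$ have norm at least $\sigma$.

Let $\rho>0$ be small. In particular, we require that $\max\{1,\sigma\}\rho<\zeta$, that $F=\sigma\|\cdot\|$ on the closed disc of radius $\rho$, and that this disc contains neither $x_1$ nor an old anchor. Put
$$n=\lceil\log^3(1/\rho)\rceil,\qquad\kappa=\frac\rho{10n}<\sigma,\qquad\bar F(x)=\max\{F(x),\ \sigma\rho+\kappa(\|x\|-\rho)\}.$$
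Then $\bar F$ equals the second expression on the disc and equals $F$ outside it. Its envelope $\bar g$ is radial and strictly increasing in the radius on the disc, with
$$\bar g(y)-\bar g(0)=\kappa\|y\|-\kappa^2\qquad(2\kappa\le\|y\|\le\rho).\tag{11}$$
Steps 1 and 2 concern the run on $\bar g$. Constants $C$ do not depend on $\rho$.

*Step 1: $\|x_{n+1}\|<\rho/2$.* By Lemma 1 and nonexpansiveness, all $x_k,y_k,u_k$ have norm at most $\|x_1\|$. For any $y$, either $\|\pi(y)\|\le\rho$ or $\|\nabla\bar g(y)\|\ge\sigma$. Therefore
$$\|y\|\le\rho+C\|\nabla\bar g(y)\|\qquad\text{whenever }\|y\|\le\|x_1\|.$$
Smoothness gives $\|\nabla\bar g(x_k)\|^2\le\Delta_k\le\|y_{k-1}\|^2/4$ for $k\ge2$. Also $\|u_{k+1}\|\le t_k(\|y_k\|+\|x_k\|)$. Together with Lemma 1, these bounds yield
$$E_{k+1}\le Ct_k^2\big(\rho^2+\|\nabla\bar g(y_k)\|^2+\|\nabla\bar g(y_{k-1})\|^2\big)\le C'\big(k^2\rho^2+E_{k-1}-E_{k+1}\big).$$
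So $E_{k+1}\le\frac{C'}{1+C'}(E_{k-1}+k^2\rho^2)$. Iterating, we get $E_J=O(\rho^2\log^2(1/\rho))$ for some $J=O(\log(1/\rho))$. For small $\rho$ we have $J\le n$, and hence
$$\Delta_{n+1}\le E_J/t_n^2=o(\rho^2/n)=o(\kappa\rho).$$
The claim follows from (11).

*Step 2: some extrapolated point is lower than all earlier anchors.* Put $m(y)=\min\{\|y\|,\rho\}$. If $\|\pi(y)\|<\rho$, then $\|y-\pi(y)\|\le2\kappa$. Also $Ty=\pi(y)+\nabla\bar g(y)$, and $\langle\nabla\bar g(y),\pi(y)\rangle\ge0$ because $0$ minimizes $\bar F$. Hence
$$m(Ty)\ge m(\pi(y))\ge m(y)-2\kappa .$$
If $m(y_k)\ge m(x_k)-3\kappa$ held for all $k\le n$, we would get $m(x_{n+1})\ge\rho-5n\kappa=\rho/2$. This contradicts Step 1. So for some $j$, the point $y_*=y_j$ satisfies
$$\|y_*\|<m(x_j)-3\kappa .$$
By (10), every query $w$ before step $j$ has $m(w)\ge m(x_j)$. Thus $m(\pi(w))\ge\|y_*\|+\kappa$, and
$$\bar F(\pi(w))\ge\bar F(y_*)+\kappa^2.\tag{12}$$

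*Step 3: moving the minimizer next to $y_*$.* Put $b=\bar F(y_*)+\kappa^2/2$, so that $0\le b\le\sigma\rho-\kappa^2/2$. For a unit vector $e$ and $0\le r\le\kappa/4$, define $o_r=y_*-re$ and
$$P_r(x)=b+c'\max\{r^{p-1}\|x-o_r\|,\ \|x-o_r\|^p\},\qquad F_r=\max\{\bar F,P_r\}.$$

We claim that $F_r(x)=\bar F(x)$ whenever $\bar F(x)\ge b+\kappa^2/2$. Note that $P_r(x)\le b+c'(\|x\|+\rho)^p$. Fix $\Lambda$, independent of $\rho$, with
$$\frac1\Lambda+\frac{c'}c\Big(1+\frac1\Lambda\Big)^p\le1 .$$
If $\|x\|\ge\Lambda\rho$, then $b\le F(x)/\Lambda$, and $F(x)\ge c\|x\|^p$ gives $P_r(x)\le F(x)$. If $\|x\|\le\Lambda\rho$, then $P_r(x)\le b+O(\rho^p)\le b+\kappa^2/2$ for small $\rho$, because $p>2$. This proves the claim. We now fix $\rho$.

By the claim, $F_r=F$ outside the disc of radius $\rho$. By the claim and (12), the runs on $g_{F_r}$ and $\bar g$ coincide before step $j$. So all these runs have the same $x_j$, and $y_j=y_*=o_r+re$.

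On $B(y_*,\kappa/2)$ we have $\bar F\le b$, so $F_r=P_r$ there. Hence $g_{F_r}=g_{P_r}$ on $B(o_r,\kappa/4)$. This function is $r$-radial about $o_r$ with $A=2p$ and $R=\kappa/4$. As $r\to0$, $F_r\to F_0$ uniformly. The envelopes therefore converge uniformly, and so do their gradients, which share a Lipschitz constant.

The run with $r=0$ does not depend on $e$ and has a hit at step $j$. Choose $e$ orthogonal to its final direction. Lemma 4 gives $c_1>0$ such that $\|x_{N^+}-o_r\|\ge r/8$ at $N^+=\lfloor c_1r^{-p/q}\rfloor$. By (9), for small $r$,
$$\Delta_{N^+}\ge(r/16)^p\ge c_2(N^+)^{-q},$$
with $c_2>0$ independent of $r$. Since $\omega_k\to0$, property 3 holds for small $r$. Properties 1 and 2 hold with $F^+=F_r$, $o^+=o_r$ and $a^+=b$.

It remains to check that this is a stage. We have $F_r\ge b+c'\|\cdot-o_r\|^p$, and near $o_r$ the function $F_r$ is a cone of slope $c'r^{p-1}$. So $\pi(w)=o_r$ only if $\|w-o_r\|\le2c'r^{p-1}$. By (10), every query before step $N^+$ is at distance at least $r/8$ from $o_r$. For small $r$, no anchor equals $o_r$. ∎

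To prove the theorem, start from $F^{(1)}=\max\{\|\cdot\|,2\|\cdot\|^p\}$, $N_1=1$ and $\|x_1\|=3$. Apply Lemma 5 repeatedly to obtain stages $(F^{(i)},o_i,a_i,1+2^{1-i},N_i)$, using
$$\zeta_i=2^{-i}\min\big\{1,\ \omega_{N_1}N_1^{-q},\dots,\omega_{N_i}N_i^{-q}\big\}.$$
Then $o_i\to o$ and $a_i\uparrow a$, with $a-a_i\le\omega_{N_i}N_i^{-q}$.

Let $F=\sup_iF^{(i)}$. It is convex and equals $F^{(1)}$ outside a bounded set, so it is finite everywhere. Passing to the limit gives $F\ge a+\|\cdot-o\|^p$. For $l\ge i$ we have $F^{(i)}(o_l)\le a_l$, so $F(o)=a$. By (9), $g_F$ belongs to $\mathcal C_\theta$.

Finally, $F$ agrees with $F^{(i)}$ at the anchors of stage $i$. Hence the run on $g_F$ satisfies, for every $i\ge2$,
$$\Delta_{N_i}\ge2\omega_{N_i}N_i^{-q}-(a-a_i)\ge\omega_{N_i}N_i^{-q}.\qquad∎$$

### A.6 Proof of Theorem 3

Write $x=(\xi,s)\in\mathbb C\times\mathbb R$, and let
$$g(\xi,s)=\psi(|\xi|)+\chi(s),\qquad A=\frac1{2(p-1)},\qquad\chi(s)=\int_0^{s_+}\min\{\sigma/2,G\}\,d\sigma ,$$
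with $G$ chosen below. Then $L=1/2$, and $T$ acts separately on the two components, as $(T_1,T_2)$.

We compute $v_{k+1}$ exactly. The condition on $z_{k+1}$ is then
$$\|z_{k+1}-Ty_k\|^2\le2\alpha_k\|\nabla g(x_k)\|^2.\tag{13}$$
We prescribe the run as if every step were accepted, and verify acceptance below. By (2), for $k\ge2$,
$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad\beta_k\in[0,1],\quad\beta_k=1-O(1/k).$$

*The component $\xi$.* Put $\xi_1=1$, $r_k=|\xi_k|$, $\nu_k=Ar_k^{p-2}$, $\phi_k=\sqrt{\nu_k}$, and
$$\xi_{k+1}=(1-\nu_k-\nu_k^2)\,e^{i\phi_k}\xi_k .$$
Then (3) holds, and $\phi_{k-1}=\phi_k+O(\phi_k^3)$. A Taylor expansion gives
$$1-\frac{\xi_{k-1}}{\xi_k}=i\phi_k-\frac{\phi_k^2}2+O(\phi_k^3)=e^{i\phi_k}-1+O(\phi_k^3).$$
Since $1-\beta_k=O(\phi_k^2)$, the first component of $y_k$ is $y_k^\xi=e^{i\phi_k}\xi_k+O(\phi_k^3r_k)$. The map $T_1$ is nonexpansive and commutes with rotations. So the required error $d_k=|\xi_{k+1}-T_1y_k^\xi|$ is $O(\phi_k^3r_k)$. As $\|\nabla g(x_k)\|\ge\phi_k^2r_k$, there is $C$, independent of $G$, with
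$$d_k^2\le\frac Ck\|\nabla g(x_k)\|^2\qquad(k\ge1).$$
Also $d_k\le4$ for all $k$.

*The component $s$.* For part 1 we update $s$ without error. Put $K_0=\lceil C/\alpha\rceil$ and $G=4/\sqrt\alpha$. Take $s_1$ so large that $\chi'(s_k)=G$ for $k\le K_0$. For these $k$ we have $d_k^2\le16\le\alpha\|\nabla g(x_k)\|^2$. Thus (13) holds for all $k$ with $\alpha_k=\min\{\alpha,C/k\}$, and at most half of its right side is used.

The sequence $u_k^s$ is nonincreasing, and
$$s_{k+1}=(1-1/t_k)s_k+u^s_{k+1}/t_k.\tag{14}$$
By induction $u_k^s\le s_k$, so $y_k^s\le s_k$. Since $T_2$ is increasing, $s_{k+1}\le T_2s_k$. Together with $r_{k+1}<(1-\nu_k)r_k$, this gives $g(z_{k+1})<g(v_{k+1})$. So every step is accepted.

The inequality $s_{k+1}\le T_2s_k$ also shows that $\chi(s_k)$ is exponentially small, as it is for gradient descent. By (3), both gaps have the stated asymptotics.

Lemma 1 applied to $\chi$ shows that $u_k^s$ is bounded. Hence all points used are bounded. Adding $\frac14(-s-H)_+^2$ to $g$, with $H$ large, changes neither run and puts the problem in $\mathcal C_\theta$. This proves part 1.

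*Part 2.* Let $p\ge3$. With tolerance $\alpha$, (13) allows, for $k>K_0$, an additional error $b_k$ in the $s$-component with $|b_k|\le\sqrt\alpha\,\nu_kr_k$. This error changes $u^s_{k+1}$ by $t_kb_k$. By (3), $t_k\nu_kr_k$ has order $k^{-1/(p-2)}$, so $\sum_kt_k\nu_kr_k=\infty$.

First use nonpositive errors until $u_k^s\le-1$. Then use no additional errors until $s_k\le0$. This happens in finite time, by (14) and $\sum1/t_k=\infty$. The acceptance argument above remains valid for nonpositive errors.

From then on, as long as $u^s_k\le0$, both $\chi$ and $\chi'$ vanish at every point used. All steps are accepted, and $u^s_{k+1}=u^s_k+t_kb_k$. Move $u_k^s$ to $-1$ and hold it there until $|s_k+1|<1/4$. Then move it to $-2$ and hold it until $|s_k+2|<1/4$. Repeat forever. Each phase is finite, so $(s_k)$ is bounded and does not converge. We make $g$ coercive as before. ∎

### A.7 Proof of Theorem 4

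Apply (4) with $y=x_k$. For every $x$,
$$f(x_{k+1})+(c_0-\alpha)\|v_{k+1}-x_k\|^2\le f(x)+\tfrac12\|x-x_k\|^2.\tag{15}$$
Taking $x=x_k$ shows that the values decrease, that the iterates are bounded, and that
$$\sum_{k\ge n}\|v_{k+1}-x_k\|^2\le\frac{\Delta_n}{c_0-\alpha}.\tag{16}$$

*Part 1.* Take $x=x_k+\lambda(x^*-x_k)$ in (15), where $x^*$ is the nearest minimizer and $\lambda\in[0,1]$. This gives $\Delta_{k+1}\le(1-\lambda)\Delta_k+C\lambda^2\Delta_k^{2\theta}$. With $\lambda=c\Delta_k^{1-2\theta}$ and $c$ small,
$$\Delta_{k+1}\le\Delta_k-\tfrac c2\Delta_k^{2-2\theta}.$$
While the gaps are positive, $\Delta_k^{2\theta-1}$ therefore grows by at least a fixed amount at each step. This proves part 1.

*Part 2.* By (16) and the Cauchy–Schwarz inequality,
$$\sum_{k=n}^{2n-1}e_k\le Cn\Big(\Delta_n\sum_{k=n}^{2n-1}\alpha_k\Big)^{1/2}.$$
If $\theta>1/3$, then $1/(1-2\theta)>3$. By part 1, the right side is summable over $n=2,4,8,\dots$.

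If $\alpha_k=O(k^{-1-\eta})$, the right side is at most $C'n^{-\eta/2}\sqrt{E_n}$. Lemma 1 gives $\sqrt{E_{2n}}\le(1+3C'n^{-\eta/2})\sqrt{E_n}$. So $E_n$ is bounded along powers of two, and the right side is again summable.

In both cases $\sum e_k<\infty$. By Lemma 1, $E_k$ converges for every choice of minimizer. In particular $\Delta_k=O(k^{-2})$, which with part 1 gives $O(k^{-q})$. Applying (16) on dyadic blocks then gives $\sum\|v_{k+1}-x_k\|<\infty$.

For convergence we subtract the energies of two minimizers. This device is due to Jang and Ryu (2025) and Boţ, Fadili and Nguyen (2025); Salzo (2025) treats inexact FISTA.

Let $a,b$ be cluster points of $(x_k)$. Both are minimizers, so $\langle u_k,b-a\rangle$ converges. The numbers $\ell_k=\langle x_k,b-a\rangle$ satisfy
$$\ell_{k+1}=(1-\lambda_k)\ell_k+\lambda_k\langle u_{k+1},b-a\rangle+\zeta_k,\qquad\sum|\zeta_k|<\infty,$$
where $\lambda_k=1/t_k$ at accepted steps and $\lambda_k=0$ otherwise. If $\sum\lambda_k<\infty$, the increments of $\ell_k$ are summable. If $\sum\lambda_k=\infty$, then $\ell_k$ tends to $\lim\langle u_k,b-a\rangle$. In either case $\ell_k$ converges, so $\langle a,b-a\rangle=\langle b,b-a\rangle$ and $a=b$. ∎

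### A.8 Proof of Theorem 5

Restrict (8) to the first axis. The construction in A.4 and Lemma 3 also hold for $p=2$. For small $r\ge0$, choose the starting point near $\bar x$ with $y_3=r$. An open interval of values of $r$ corresponds to an open interval of starting points.

For $r=0$ we have $u_4<0$. The formulas in the proof of Lemma 3 then give
$$y_4<z_5<y_5<z_6<\cdots<0,\qquad y_k\to0 .$$
Fix a large $K$. For small $r>0$, step $3$ is accepted, steps $4,\dots,K-1$ are rejected, and $0<x_K\le r$. As $r\to0$, the points $y_K$ and $u_K$ tend to their negative values at $r=0$.

*Part 1.* Fix $\eta>0$ with $L+\eta<1$, independently of $K$. Let $-D$ be the value of $y_K$ at $r=0$, so that $D\to0$ as $K\to\infty$.

Let $B\ge0$ be the $C^1$ function supported on $[-3D/4,-D/4]$ with $B''=-\eta$ on $(-5D/8,-3D/8)$ and $B''=\eta$ on the two remaining pieces. Put $\tilde g=g+B$.

The function $\tilde g$ equals $A|x|^p/p$ near its minimizer $0$. Its other critical points lie in the support of $B$. For large $K$, its one-sided second derivatives there are close to $\pm\eta$, so the KL inequality holds at those points with exponent $1/2$. Hence $\tilde g$ is non-convex and has the KL property with exponent $\theta$.

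For small $r$, no query before step $K$ meets the support of $B$, so the run is unchanged up to that step. The map $\tilde T=I-\tilde g'$ is increasing, and for large $K$,
$$\tilde T\Big(-\frac{5D}8\Big)=-\frac{5D}8+A\Big(\frac{5D}8\Big)^{p-1}-\frac{\eta D}8\le-\Big(\frac58+\frac\eta{16}\Big)D .$$

Suppose $k\ge K$, $y_k\le-5D/8$ and $0<x_k\le r<D/4$. Then $z_{k+1}\le-(5/8+\eta/16)D$, so $\tilde g(z_{k+1})>\tilde g(x_k)$. The step is rejected, and $0<x_{k+1}<x_k$. Put $b=t_k/t_{k+1}\ge1-1/t_K$. By (2), for large $K$,
$$y_{k+1}\le(1-b)D-b\Big(\frac58+\frac\eta{16}\Big)D\le-\frac{5D}8 .$$
By induction every later step is rejected. Thus $x_{k+1}=x_k-Ax_k^{p-1}$ for $k\ge4$, and (3) gives the rate.

*Part 2.* Take $p=2$ and $A\le1/2$. By Lemma 1, $|u_k|\le|x_1|$. So we may choose $K$ such that $|y_k|\le1$ for all $k\ge K$ and all small $r$.

Put $\ell_k=-u_k/x_k$. Suppose $k\ge K$, $x_k>0$ and $\ell_k\ge3t_k$. Then $y_k<-2x_k$, so $|z_{k+1}|>x_k$ and the step is rejected. In that case $x_{k+1}=(1-A)x_k$, and (5) gives
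$$\ell_{k+1}=\ell_k+\frac A{1-A}(t_k-1).$$
The sums $\sum_{i=K}^{k-1}(t_i-1)$ grow quadratically in $k$, while $t_k\le k$. Hence $\ell_k\ge3t_k$ persists for all $k\ge K$ once $\ell_K$ is large enough. Since $\ell_K\to\infty$ as $r\to0$, this holds for all small $r>0$. ∎
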